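# How Many Sensors Are Needed to Estimate Sparse Leaks Under Variable Wind: A Sharp Asymptotic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many fixed sensors are needed to estimate $k$ constant leaks from Gaussian plume readings pooled over many known winds. Potential sources are scattered at random, a fixed fraction of them leak, and the wind direction is uniform on a sector of angle $\alpha<\pi$. Let $\mathrm{Pe}$ be the Péclet number of the leak spacing and $\gamma$ the signal-to-noise ratio of the pooled data. We let $\mathrm{Pe}\to\infty$ with $k\gg\mathrm{Pe}^2$, and then $\gamma\to\infty$. At constant wind speed, the threshold for a vanishing mean squared error per leak, over all layouts and estimators, is
$$n^*\sim\frac{8\pi^2}{3\alpha^{3/2}}\,\frac{k}{\mathrm{Pe}\,\log\gamma}.$$
Evenly spaced sensors on crosswind lines attain it. Across large zones, the required sensor density is proportional to the $3/2$ power of the leak density. The limiting global optimum of the $A$-optimality criterion is also obtained. If the wind speed is uniform on $[u,2u]$ instead, the required number has order $k/(\mathrm{Pe}\log^2\gamma)$. The estimator that reaches the sparse threshold uses exhaustive search.

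## 1 Introduction

### 1.1 An Overview

Liu et al. (2025) study how to place a few sensors among many potential emission sources, of which only some leak. They minimize the Integrated Mean Squared Error (IMSE) of the estimated rates under random wind. Their scalable algorithm improves a given layout, and its guarantee concerns stationary points. Three questions remain.

(i) *Budget*: how many sensors does the best layout need?

(ii) *Layout*: which allocation is globally optimal?

(iii) *Sparsity*: how much does a sparse prior save over linear Gaussian inversion?

This paper answers them asymptotically for the same plume kernel, with one change in the observation scheme. Liu et al. invert one reading per sensor. Since their leak rates are constant and the sensors stay in place, we pool the readings taken under different winds. A turning wind sweeps each plume across the sensors, so one sensor can separate many sources. Diffusion limits how many.

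### 1.2 A Review of the $A$-Optimal Design

Give $N_p$ emission rates the prior covariance $\sigma_{\rm pr}^2I$, and let $\mathcal I$ be the Fisher information matrix of the readings. The wind-averaged $A$-criterion is
$$\Psi_A=\mathbb E_{\rm wind}\operatorname{tr}(\sigma_{\rm pr}^{-2}I+\mathcal I)^{-1}.\tag{1}$$
It is the Bayes risk for a Gaussian prior and the risk of the best affine estimator for any prior with that covariance. Liu et al. use it to initialize their algorithm.

Under a single wind, $\mathcal I$ has rank at most the number $n$ of sensors, so $\Psi_A\ge\sigma_{\rm pr}^2(N_p-n)$. Pooling removes this rank obstruction. One must then count the eigenvalues above the noise level, uniformly over layouts.

### 1.3 Other Related Work

Pooling over winds is established practice (Lushi and Stockie, 2010; Humphries et al., 2012; Ball et al., 2025). Recent work treats sparse variational recovery (Dang and Valkonen, 2026) and identifiability diagnostics for a given network (Bhardwaj and Subramanian, 2026). We know of no earlier matching upper and lower bounds on the sensor count for pooled plume data.

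The closest mathematical work is in sampling theory. Landau (1967) found necessary sampling densities for bandlimited functions. Lu and Vetterli (2009) traded sensors for time samples of a diffusion. Aldroubi et al. (2021) bounded gaps between sensors by the condition number and showed that the conditioning of undersampled grids degrades nearly exponentially. Related bounds for Gramians are due to Pasqualetti et al. (2014), Olshevsky (2016), and Beckermann and Townsend (2017).

Several ideas below are borrowed. The determinant argument resembles data-rate theorems in control (Nair and Evans, 2004). Aliasing is handled as in Papoulis (1977). Counting one measurement per nonzero coefficient follows Wu and Verdú (2010). Traces per unit volume are a standard tool for completeness problems (see Lyons, 2003).

### 1.4 Contributions of This Work

The following hold in the model and iterated limit of Section 2.

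- At constant speed, we find the threshold number of sensors, including its constant, and an explicit layout that attains it (Theorem 1).
- At constant speed, we find the optimal allocation between large zones of different leak density (Corollary 1) and the global optimum of (1) (Theorem 2).
- With variable speed, we find the required number up to constant factors. That lower bound also holds at finite parameter values (Theorem 3).

Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the supplemental material.

## 2 Problem Setup: Sensor Allocation with Pooled Readings

**Sources.** Measure length in units of $\ell$, where $\ell^2$ is the mean area per leak. The domain is $D=[0,L]^2$, so the mean number of leaks is $k=L^2$. The known set $X$ of potential sources is a Poisson process on $D$ of intensity $1/p$. Each site leaks independently with probability $p\in(0,1]$, and $U$ denotes the unknown leak set.

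The rates $\theta_x$ vanish off $U$. On $U$ they are i.i.d. and nonnegative, with a bounded density and a sub-Gaussian tail. A truncated Gaussian is one example.

**Wind.** The known winds $\beta_l=(\vartheta_l,v_l)$, $l\le T$, are i.i.d. The direction $\vartheta$ is uniform on $\Theta=[-\alpha/2,\alpha/2]$, where $0<\alpha<\pi$. The speed is $uv$, where $v$ is independent of $\vartheta$ and has law $\mu$. We consider two cases:

- constant speed ($q=1$), where $v=1$;
- variable speed ($q=2$), where $v$ is uniform on $[1,2]$.

**Readings.** Let $K$ be the eddy diffusivity and $H>0$ the stack height. Write $y_\parallel,y_\perp$ for the along-wind and crosswind components of a displacement $y$. In physical units, the Gaussian plume kernel (Stockie, 2011) is
$$\frac{1}{2\pi Ky_\parallel}\exp\Big(-\frac{uv(y_\perp^2+H^2)}{4Ky_\parallel}\Big)$$
downwind, and zero upwind. Put $\mathrm{Pe}=u\ell/K$, $\varepsilon=1/\mathrm{Pe}$ and $h=Hu/K$. After rescaling lengths and dividing by $u\varepsilon^2/K^2$, a sensor at $s$ reads
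$$\Phi_l(s)=\sum_{x\in X}\theta_x\,a_{\beta_l}(s-x)+\text{noise},\qquad 
a_\beta(y)=\frac{\mathbf 1_{y_\parallel>0}}{2\pi\varepsilon y_\parallel}\exp\Big(-\frac{v(y_\perp^2+h^2\varepsilon^2)}{4\varepsilon y_\parallel}\Big).\tag{2}$$
The noise terms are independent centered Gaussians with a fixed physical variance. In (2) their standard deviation is therefore $\sigma_0\varepsilon^{-2}$, with $\sigma_0>0$ fixed.

A plume becomes one leak spacing wide at distance $\mathrm{Pe}$, where $a_\beta$ has order one. We take
$$T=\lceil\gamma\,\mathrm{Pe}^4\rceil,$$
so that $\gamma$ is proportional to the pooled signal-to-noise ratio at that distance.

**Objective.** A layout $S\subset D$ may depend on $X$. Let $\Psi^*(n)$ be the infimum of $\mathbb E\|\hat\theta-\theta\|^2$ over all layouts with at most $n$ sensors and all estimators. Let $\Psi_A^*(n)$ be the infimum of (1) over the same layouts, averaged over $X$.

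**Limit.** The quantities $K,u,H,\sigma_0,p,\alpha$ and the rate law are fixed. The *inner limit* is any sequence with $\mathrm{Pe}\to\infty$ and $k/\mathrm{Pe}^2\to\infty$, at fixed $\gamma$. We write $\operatorname{Lim}$ for the inner limit followed by $\gamma\to\infty$. Its upper and lower versions are $\overline{\operatorname{Lim}}$ and $\underline{\operatorname{Lim}}$, and $\operatorname{Lim}=a$ means that both equal $a$. Unless stated otherwise, $o(\cdot)$ refers to the inner limit, and constants $c,C$ do not depend on $\mathrm{Pe},k,\gamma$.

The budget is parametrized by $\kappa>0$:
$$\nu=\frac{\kappa}{\log^q\gamma},\qquad n=\lfloor\nu\varepsilon k\rfloor,\qquad \kappa_\alpha=\frac{8\pi^2}{3\alpha^{3/2}}.\tag{3}$$

## 3 Bounds, Designs and Performance Analysis

### 3.1 What Any Layout Can Resolve

For a finite set $V$ of sites, let $A_V$ map $\theta\in\mathbb C^V$ to $\sum_x\theta_xa_\beta(s-x)$, viewed in $L^2(\Theta\times[1,2],d\vartheta\,d\mu;\mathbb C^S)$. Let $\mathcal N(A,\eta)$ be the number of singular values of $A$ above $\eta$.

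**Proposition 1.** Let $q=1$ and fix $\eta_0,C_0>0$. Then
$$\overline{\operatorname{Lim}}\ \sup_{S,V}\frac{\mathcal N(A_V,\eta_0\gamma^{-1/2})}{k}\le\Big(\frac{\kappa}{\kappa_\alpha}\Big)^{2/3},$$
where $S,V\subset D$, $|S|\le n$ and $|V|\le C_0k$.

**Proposition 2.** Let $q\in\{1,2\}$. There are $\kappa_1,\gamma_0>0$ such that, if $\kappa\le\kappa_1$, $\gamma\ge\gamma_0$ and $\log\gamma\le\mathrm{Pe}\le\sqrt k$, then
$$\mathcal N(A_V,\gamma^{-1/2})\le k/2$$
for all $S,V\subset D$ with $|S|\le n$ and $|V|\le2k$.

Proposition 1 comes from a sum rule. Each resolved spatial mode costs its wavenumber, and the total cost is asymptotically at most $\alpha n\,\mathrm{Pe}\log\gamma/(2\pi)$.

### 3.2 The Fence Design

The *fence design* with spacing $d$ is $S=\Lambda\cap D$, where
$$\Lambda=(\nu\varepsilon d)^{-1}\mathbb Z\times d\,\mathbb Z.$$
It consists of distant lines across the prevailing wind, with evenly spaced sensors on each. It has $(1+o(1))n$ sensors. An arbitrarily small decrease of $\kappa$ brings it within budget, and this is understood below.

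Write wavevectors as $\xi=r(-\sin\psi,\cos\psi)$. For $\Omega>0$, let $\mathcal B=\{\xi:\psi\in\Theta,\ r\le\Omega\}$. Define real functions $B_x$ and an operator $B$ by
$$\hat B_x(\xi)=\mathbf 1_{\mathcal B\cup-\mathcal B}(\xi)e^{-i\xi\cdot x},\qquad B\theta=\sum_x\theta_xB_x .$$
Thus $B\theta$ is a bandlimited image of the leaks, and $\|B_x\|^2=\alpha\Omega^2/(4\pi^2)$.

**Proposition 3.** Fix $\Omega$, and assume one of the following:

- $q=1$, $\Omega^3<3\pi\kappa$, and $d$ is a sufficiently large constant;
- $q=2$, $\kappa$ is sufficiently large in terms of $\Omega$ and $\alpha$, and $d=\nu^{-1/2}$.

Let the $\theta_x$ be i.i.d. given $X$, with any fixed law of finite variance. Then there is a statistic $Z$, affine in the fence readings, such that
$$Z=B\theta+w+e,\qquad w\in W.\tag{4}$$
Here the subspace $W$ is determined by $X$, $\dim W\le Ck/\log\gamma$, and $\operatorname{Lim}\mathbb E\|e\|^2/k=0$.

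**Proposition 4.** Let $\theta$ have the prior of Section 2, and suppose $\alpha\Omega^2>4\pi^2$. For every $\delta>0$ there is $\delta'>0$ with the following property. If (4) holds with $W$ determined by $X$, and
$$k\ge1/\delta',\qquad \dim W\le\delta'k,\qquad \mathbb E\|e\|^2\le\delta'k,$$
then some estimator has IMSE at most $\delta k$.

### 3.3 Thresholds and Performance Guarantee

**Theorem 1.** Suppose the speed is constant and the budget is (3).

(a) If $\kappa<\kappa_\alpha$, then $\underline{\operatorname{Lim}}\,\Psi^*(n)/k>0$, even if the estimator is told $U$.

(b) If $\kappa>\kappa_\alpha$, then $\operatorname{Lim}\Psi^*(n)/k=0$. A fence design attains this limit.

**Corollary 1.** Suppose the speed is constant. Divide $D$ into a fixed number of equal squares $D_j$. Let $D_j$ have site intensity $\lambda_j/p$, with $\lambda_j>0$ fixed, and allow it at most $\kappa^{(j)}|D_j|/(\mathrm{Pe}\log\gamma)$ sensors.

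If $\kappa^{(j)}>\kappa_\alpha\lambda_j^{3/2}$ for every $j$, the optimal IMSE divided by $k$ has iterated limit zero. If $\kappa^{(j)}<\kappa_\alpha\lambda_j^{3/2}$ for some $j$, its lower iterated limit is positive.

**Theorem 2.** Suppose the speed is constant and $\sigma_{\rm pr}>0$ is fixed. For every $\kappa>0$,
$$\operatorname{Lim}\frac{\Psi_A^*(n)}{\sigma_{\rm pr}^2k}=\Big(\frac1p-\Big(\frac\kappa{\kappa_\alpha}\Big)^{2/3}\Big)_+ .$$
Fence designs come arbitrarily close to this value.

**Theorem 3.** Let $q\in\{1,2\}$, with budget (3). There are positive constants $c,\kappa_1,\kappa_2,\gamma_0$ such that:

(a) if $\kappa\le\kappa_1$, $\gamma\ge\gamma_0$ and $\log\gamma\le\mathrm{Pe}\le\sqrt k$, then $\Psi^*(n)\ge ck$;

(b) if $\kappa\ge\kappa_2$, a fence design attains $\operatorname{Lim}\Psi^*(n)/k=0$.

## 4 Examples

These examples are consequences of the limit theorems at constant speed. They are not simulations.

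### 4.1 Example I: Wind Between North-West and North-East

For the sector $\alpha=\pi/2$ used by Liu et al., the threshold is about $13.4\,k/(\mathrm{Pe}\log\gamma)$. By Theorem 2, affine estimators need $p^{-3/2}$ times as many sensors. If one site in ten leaks, this factor is about $32$.

Liu et al. observed numerically that some sensors spread evenly along the downwind boundary. Theorem 1 shows that, for pooled data on a large field, repeated lines of this kind are asymptotically optimal. It does not assert that they are the only such layouts.

### 4.2 Example II: Two Kinds of Zones

Suppose half of the zones have four times the leak density of the others. Corollary 1 allocates sensors in the ratio $8:1$. Allocation in proportion to the number of sources needs $10/9$ times the optimal total. Uniform allocation needs $16/9$ times the optimal total.

## 5 Conclusions

In the limit considered, the optimal number of leaks per sensor is an explicit multiple of $\mathrm{Pe}\log\gamma$. Variable speed contributes a second logarithm.

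The results assume known winds, constant diffusivity, a fixed leak fraction, and a field much longer than the distance at which plumes merge. The sharp constant remains open for variable speed and for $\alpha\ge\pi$. It is also open whether an efficient estimator, such as the nonnegative elastic net, reaches the threshold of Theorem 1 when $p<1$.

# Supplemental Material

## A Appendix I: Angular Harmonics of the Plume

We use $\hat f(\xi)=\int f(y)e^{-i\xi\cdot y}dy$ and $\|f\|_{H^2}=\|(1-\nabla^2)f\|_2$. For $m\in\mathbb Z$, put
$$g_{m,v}=\int_{-\pi}^{\pi}a_{(\vartheta,v)}e^{im\vartheta}d\vartheta,\qquad t=\varepsilon\max(1,|m|).$$

**Lemma 1.** Let $\varepsilon\le1$ and $\gamma\ge3$.

(a) For complex $v$ with $|v-3/2|\le1$,
$$|\hat g_{m,v}(\xi)|\le C(tr)^{-1/2}\big(e^{-ctr}+e^{-c\sqrt{|m|}-c\sqrt{\varepsilon r}}\big).\tag{5}$$
Consequently $\|g_{m,v}\|_{H^2}^2\le C(t^{-2}+t^{-6})$. The second term of (5) contributes at most $Ct^{-6}e^{-c\sqrt{|m|}}$ to this bound.

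(b) Fix $\xi\ne0$ and $v\in[1,2]$. If $\varepsilon\to0$ and $\varepsilon m\to t>0$, then
$$e^{-im\psi}\hat g_{m,v}(\xi)\to2\sqrt{\pi/(vtr)}\;e^{-tr/v}.$$

(c) On the support of $\mu$, $g_{m,v}$ is within $C\gamma^{-2}$ in $H^2$ of a polynomial in $v$ of degree less than $N_m$, where
$$\sum_{m:\,t\le J}N_m\le CJ\varepsilon^{-1}\log^{q-1}\gamma\qquad(J\ge1).$$

*Proof.* (a) Integrate in $y_\perp$, and then use
$$\int_0^\infty x^{-1/2}e^{-A^2/(4x)-Qx}dx=\sqrt{\pi/Q}\,e^{-A\sqrt Q}.$$
With $b=\varepsilon r$ and $\phi=\vartheta-\psi$, this gives
$$\hat a_\beta(\xi)=b^{-1/2}f(\phi),\qquad f=w^{-1/2}e^{-h\sqrt{bw}},\qquad w=b\cos^2\phi+iv\sin\phi .$$
The formula extends analytically in $v$. Since $|\arg v|<\pi/4$, for real $\phi$ we have $|\arg w|\le3\pi/4$ and
$$|w|\ge c(b\cos^2\phi+|\sin\phi|)\ge c\min(b,1).$$

Replacing $\phi$ by $\phi+iy$, with $|y|\le1$, changes $w$ by at most $C(b|y\cos\phi|+by^2+|y|)$. This is below $|w|/10$ when $|y|\le c\min(b,b^{-1/2})$. On that strip $f$ is therefore analytic, with
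$$|f|\le C|\sin\phi|^{-1/2}e^{-c\sqrt b},\qquad |f'|\le C|\sin\phi|^{-3/2}e^{-c\sqrt b}.$$
This already gives (5) for $m=0$. For $m\ne0$, shift the contour to the appropriate edge of the strip. Bound $f$ directly where $|\sin\phi|\le1/|m|$, and integrate by parts elsewhere. The result is
$$\Big|\int fe^{im\phi}d\phi\Big|\le C|m|^{-1/2}\exp\big(-c\sqrt b-c|m|\min(b,b^{-1/2})\big).$$
The cases $b\le1$ and $b>1$ give the two terms of (5). The norm bounds follow by integration, using $\varepsilon^{-1}=\max(1,|m|)/t$.

(b) Consider $\sqrt m\int fe^{im\phi}d\phi$. The region $|\sin\phi|>R/m$ contributes $O(R^{-1/2})$, by the same integration by parts. Rescale by $m$ near $0$ and near $\pi$, and let $m\to\infty$ and then $R\to\infty$. The two pieces give
$$\int_{\mathbb R}(tr+ivy)^{-1/2}e^{iy}dy=2\sqrt{\pi/v}\,e^{-tr/v},\qquad \int_{\mathbb R}(tr-ivy)^{-1/2}e^{iy}dy=0 .$$

(c) For $q=1$, take $N_m=1$. For $q=2$, take the Taylor polynomial at $3/2$ with $N_m=\lceil5\log(\gamma/\min(t,1))\rceil$. By (a) and Cauchy's estimate, its error is at most $C2^{-N_m}\min(t,1)^{-3}\le C\gamma^{-2}$. The sum is as stated because $\log(1/t)$ is integrable on $(0,1)$. ∎

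For $m\ge1/\varepsilon$, define the limiting kernels by
$$\hat G_{m,v}(\xi)=\mathbf 1_\Theta(\psi)\,2\sqrt{\pi/(vtr)}\;e^{im\psi-tr/v}.$$

**Lemma 2.** (a) For $\vartheta\in[-\pi,\pi]$,
$$\mathbf 1_\Theta(\vartheta)a_\beta=\frac{\mathbf 1_\Theta(\vartheta)}{2\pi}\sum_{|m|<1/\varepsilon}g_{m,v}e^{-im\vartheta}+\frac1\pi\operatorname{Re}\sum_{m\ge1/\varepsilon}G_{m,v}e^{-im\vartheta}+e_\beta,\tag{6}$$
where $\varepsilon\iint\|e_\beta\|_{H^2}^2\,d\vartheta\,d\mu\to0$.

(b) Fix $J,\delta>0$. The $L^2$ norms of $G_{m,v}$ and $(1-\nabla^2)G_{m,v}$ on $\{|y|>\delta L\}$ tend to zero in the inner limit, uniformly for $1\le t\le J$ and $v\in[1,2]$.

*Proof.* (a) Let $\tilde G$ be $G$ without the factor $\mathbf 1_\Theta(\psi)$. Write
$$\varepsilon\sum_{m\ge1/\varepsilon}\int\|g_{m,v}-\tilde G_{m,v}\|_{H^2}^2\,d\mu$$
as an integral in $(t,\xi,v)$. The integrand tends to zero by Lemma 1(b). The first term of (5) gives an integrable majorant, and the total contribution of the second tends to zero. Hence the expression tends to zero.

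By Abel summation, $\sum_m\hat{\tilde G}_{m,v}(\xi)e^{-im\vartheta}$ is bounded by $C(\xi)/|e^{i(\psi-\vartheta)}-1|$, uniformly in $\varepsilon$. For almost every $\xi$, the difference $\mathbf 1_\Theta(\vartheta)-\mathbf 1_\Theta(\psi)$ vanishes near $\vartheta=\psi$. Dominated convergence, with the majorant from Parseval's identity, allows us to exchange the two indicators. The negative harmonics are complex conjugates of the positive ones.

(b) Up to bounded scalars, the transforms have the form $\omega(\xi)e^{im\psi-tr/v}$, where $\omega$ is fixed and $\omega e^{-r/2}\in L^2$. Approximating in this weighted norm, we may assume $\omega\in C_c^\infty(\mathbb R^2\setminus\{0\})$. The gradient of the transform then has norm $O(1/\varepsilon)$. So the tail has norm $O(1/(\varepsilon\delta L))\to0$. ∎

## B Appendix II: Lower Bounds

We use the standard inequalities
$$\mathcal N(A+A',\eta+\eta')\le\mathcal N(A,\eta)+\mathcal N(A',\eta'),\qquad \mathcal N(AA',\eta\eta')\le\mathcal N(A,\eta)+\mathcal N(A',\eta'),$$
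and $\mathcal N(A,\eta)\le\|A\|_{\rm HS}^2/\eta^2$.

Let $\mathcal S\theta=(1-\nabla^2)^{-1}\sum_{x\in V}\theta_x\delta_x\in L^2$. Then $\|\mathcal S\|_{\rm HS}^2\le C|V|$, and for $g\in H^2$,
$$\sum_x\theta_xg(s-x)=\big((1-\nabla^2)g*\mathcal S\theta\big)(s).\tag{7}$$
Thus $H^2$ bounds on kernels give Hilbert–Schmidt bounds that do not depend on the positions of sensors or sites.

### B.1 Proof of Proposition 1

**Step 1: reduction.** Fix $\delta>0$ and use (7) to write $A_V=A'\mathcal S$. We have $\mathcal N(\mathcal S,1/\delta)\le C\delta^2k$. Decompose $A'$ by (6):

- the first term has rank at most $3\nu k$;
- the last term has squared Hilbert–Schmidt norm $o(k)$;
- the harmonics with $t>\gamma$ have squared Hilbert–Schmidt norm at most $C\nu k/\gamma$.

What remains is an operator plus its complex conjugate. Since $t^{-1/2}\le1$, that operator is a uniformly bounded operator composed with
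$$(Mf)(s,m)=\frac1{4\pi^2}\int_{\psi\in\Theta}\hat f(\xi)\,\frac{1+r^2}{\sqrt r}\,z^m e^{is\cdot\xi}d\xi,\qquad z=e^{i\psi-\varepsilon r}.$$
Here $s\in S$ and $1\le\varepsilon m\le\gamma$. Put $\eta=c\delta^2\eta_0\gamma^{-1/2}$ and $\Pi=M^*(\eta^2+MM^*)^{-1}M$. Since $\mathcal N(M,\eta/\delta)\le(1+\delta^2)\operatorname{tr}\Pi$,
$$\mathcal N(A_V,\eta_0\gamma^{-1/2})\le2(1+\delta^2)\operatorname{tr}\Pi+\big(C\delta^2+C_\delta\nu+o(1)\big)k.\tag{8}$$

**Step 2: the sum rule.** Regard $r$ as a Fourier multiplier and set
$$\mathcal D(\lambda)=\log\det(I+\eta^{-2}Me^{2\lambda r}M^*),\qquad\lambda<1 .$$
By Cauchy–Binet, the determinant is a nonnegative mixture of exponentials in $\lambda$. So $\mathcal D$ is convex. Also $\mathcal D'(0)=2\operatorname{tr}(\Pi r)$.

Fix a positive integer $N$. The key identity is
$$z^m\bar z^{m'}e^{2N\varepsilon r}=z^{m-N}\bar z^{m'-N}.$$
It shows that $Me^{2N\varepsilon r}M^*$ is the Gram matrix of the same sensors with every harmonic lowered by $N$. This removes the top $N$ harmonics and adds $N$ lower ones per sensor. Removing rows decreases $\det(I+\eta^{-2}\mathrm{Gram})$. Fischer's inequality for the added blocks therefore gives
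$$2N\varepsilon\operatorname{tr}(\Pi r)\le\mathcal D(N\varepsilon)-\mathcal D(0)\le n\log\det(I+\eta^{-2}T_N).$$
Here $T_N$ is the Gram matrix of the added harmonics of one sensor. It does not depend on the sensor's position.

As $\varepsilon\to0$, $T_N$ tends to the $N\times N$ Toeplitz matrix with symbol $C\mathbf 1_\Theta$. Szegő's theorem states that, for a symbol $g$ bounded above and away from zero, $N^{-1}$ times the logarithm of the Toeplitz determinant tends to $(2\pi)^{-1}\int\log g$ (Grenander and Szegő, 1958). Letting $N\to\infty$ after the inner limit gives, uniformly in $S$,
$$\frac{\operatorname{tr}(\Pi r)}k\le\frac{\alpha\nu}{4\pi}\log(1+C\eta^{-2})+o(1).\tag{9}$$
The first term on the right tends to $\alpha\kappa/(4\pi)$ as $\gamma\to\infty$.

**Step 3: counting low wavenumbers.** Let $\phi$ be the multiplier $\mathbf 1_\Theta(\psi)(1-r/\Omega)_+$, and let $D'$ be the $\delta L$-neighborhood of $D$. The operator $M$ has at most $\nu\gamma k$ rows. Hence Lemma 2(b) gives $\|M\mathbf 1_{\mathbb R^2\setminus D'}\|_{\rm HS}^2=o(k)$. Using $\Pi\preceq I$ and $\Pi\preceq\eta^{-2}M^*M$,
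$$\operatorname{tr}(\Pi\phi)^{1/2}\le\|\mathbf 1_{D'}\phi^{1/2}\|_{\rm HS}+o(\sqrt k)=\Big(\frac{|D'|\alpha\Omega^2}{24\pi^2}\Big)^{1/2}+o(\sqrt k).$$
On the cone $\psi\in\Theta$ we have $1\le r/\Omega+\phi$. Thus $\operatorname{tr}\Pi\le\Omega^{-1}\operatorname{tr}(\Pi r)+\operatorname{tr}(\Pi\phi)$.

Insert these bounds into (8), take the iterated limit, and let $\delta\to0$. With $\Omega^3=3\pi\kappa$, the resulting bound is
$$2\Big(\frac{\alpha\kappa}{4\pi\Omega}+\frac{\alpha\Omega^2}{24\pi^2}\Big)=\frac{\alpha\Omega^2}{4\pi^2}=\Big(\frac\kappa{\kappa_\alpha}\Big)^{2/3}.\qquad∎$$

### B.2 Proof of Proposition 2

Assume $\kappa\le1$. Enlarging $\Theta$ to the circle only increases singular values. By Parseval, we may then work with the kernels $g_{m,v}$. Put $J=C_1\log\gamma$, with $C_1$ large, and split the operator into three parts.

*First part.* For $t\le J$, take the polynomials of Lemma 1(c). The rank is at most $n\sum N_m\le C\kappa k$.

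*Second part.* Take the errors of those polynomials, together with the frequencies $r>1/100$ of the harmonics with $t>J$. By (5), each of the latter kernels has squared $H^2$ norm at most $Ce^{-ct}+Ct^{-6}e^{-c\sqrt{|m|}}$. Here $|m|>J\,\mathrm{Pe}\ge C_1\log^2\gamma$.

Summing over $m$ and $S$ shows that this part is $A'\mathcal S$ with $\|A'\|_{\rm HS}^2\le Ck\gamma^{-2}$. Its trace norm is at most $Ck/\gamma$. So at most $Ck\gamma^{-1/2}$ singular values exceed $\gamma^{-1/2}/2$.

*Third part.* This consists of $t>J$ and $r\le1/100$. Restrict to vectors $\theta$ that annihilate all polynomials on $\mathbb R^2$ of degree less than $N=\lceil L/2\rceil$. The codimension is at most $k/4$, since $L\ge\log\gamma_0$ is large. Taylor's formula gives
$$\Big|\sum_x\theta_xe^{-i\xi\cdot x}\Big|\le\sqrt{2k}\,\frac{(\sqrt2L/100)^N}{N!}\|\theta\|\le\sqrt{2k}\,e^{-L}\|\theta\|.$$
Also $\int_{r\le1/100}|\hat g_{m,v}|\,d\xi\le C/t$. The restricted operator therefore has norm at most $CL^2e^{-L}\le\gamma^{-1/2}/2$.

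The total count is at most $(C\kappa+C\gamma^{-1/2}+1/4)k\le k/2$. ∎

### B.3 From Singular Values to the IMSE

**Lemma 3.** Fix $\delta,C_0>0$ and let $\gamma\ge1$. Condition on $X$ and $U$. Suppose $V\subset U$, $|V|\le C_0k$, and $\mathcal N(A_V,\gamma^{-1/2})\le|V|-\delta k$. Then every estimator has conditional mean squared error at least $c(\delta,C_0)k$.

*Proof.* Reveal the rates outside $V$. The information matrix of the remaining rates satisfies $\mathbb E\mathcal I\preceq C\gamma A_V^*A_V$. Convexity gives $\mathbb E\operatorname{tr}(I+\mathcal I)^{-1}\ge c\delta k$. For a large constant $R=R(\delta,C_0)$, the number $N$ of eigenvalues of $\mathcal I$ below $R$ therefore has mean at least $c\delta k/2$.

Given the winds, split $\theta_V=(\theta',\theta'')$ orthogonally, with $\theta''$ in the span of these $N$ eigenvectors. In terms of differential entropy,
$$\mathrm h(\theta''\mid\theta',\Phi)=\mathrm h(\theta_V)-\mathrm h(\theta')-I(\theta'';\Phi\mid\theta')\ge-Ck.$$
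Indeed, the bounded density controls the first term and the Gaussian entropy bound controls the second. The information term is at most $\frac N2\log(1+CR)$.

The Gaussian entropy bound now shows that the error is at least $N e^{-2Ck/N}/(2\pi e)$. This function of $N$ is convex and increasing, so Jensen's inequality finishes the proof. ∎

## C Appendix III: Proof of Proposition 3

### C.1 Empirical Harmonics

Fix $J$, to be chosen large in terms of $\gamma$. Let $\mathcal P$ be a real orthonormal basis in $L^2(\mu)$ of the polynomials of degree less than $J$. For $q=1$ it is $\{1\}$. For $1\le\varepsilon m\le J$ and $P\in\mathcal P$, put
$$Y_{s,m,P}=\frac\alpha T\sum_{l\le T}e^{im\vartheta_l}P(v_l)\Phi_l(s),\qquad G_{m,P}=\int G_{m,v}P(v)\,d\mu .$$
Let $\mathbf g_x=(G_{m,P}(s-x))_{s\in\Lambda,m,P}$. By (6) and Lemma 1(c),
$$Y=\sum_x\theta_x\mathbf 1_S\mathbf g_x+\mathcal W\theta+\mathcal R\theta+\text{noise}.\tag{10}$$
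The matrix $\mathcal W$ comes from the polynomial approximations of the harmonics $|m|<1/\varepsilon$. It is determined by $X$ and has rank at most $C\nu k\log^{q-1}\gamma\le Ck/\log\gamma$.

The matrix $\mathcal R$ contains the errors of those approximations, the term $e_\beta$, and the error from sampling winds. The layout is independent of $X$, so expected sums over sites are integrals. The first two contributions to $\mathbb E\|\mathcal R\|_{\rm HS}^2$ are thus at most $Ck\gamma^{-4}$ and $o(k)$. Since $\|a_\beta\|_2^2\le C\varepsilon^{-2}$, the third is at most $CnJ^2\varepsilon^{-3}/T=o(k)$.

By Bessel's inequality, the noise covariance, averaged over winds, is at most $C\gamma^{-1}I$.

### C.2 Separating Aliased Wavevectors

Let $\Lambda^*$ be the dual lattice, including the factor $2\pi$. Fourier series on $\Lambda$ decompose the data into fibers indexed by $\xi$ modulo $\Lambda^*$, with measure $d\xi/(4\pi^2)$. The fiber of $\mathbf g_x$ is $M_\xi(e^{-i\zeta\cdot x})_{\zeta\in\xi+\Lambda^*}$, where
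$$M_\xi\big((m,P),\zeta\big)=\sqrt{\nu\varepsilon}\,\hat G_{m,P}(\zeta).$$
Put $\eta^2=\gamma^{-1+\delta}$, with $\delta\in(0,1)$ chosen below. Define an operator $Q$ into $L^2(\mathbb R^2)$ by its fibers
$$Q_\xi=\mathbf 1_{\mathcal B}M_\xi^*(M_\xi M_\xi^*+\eta^2)^{-1}.$$
Then $\|Q\|\le1/\eta$. For $\xi\in\mathcal B$, the row indexed by $\xi$ solves the ridge problem
$$\mathcal E(\xi)=\min_y\big\{\|y^TM_\xi-\mathbf e_\xi^T\|^2+\eta^2\|y\|^2\big\}\le1,$$
where $\mathbf e_\xi$ is the coordinate vector of $\xi$. Each row has norm at most $1/\eta$, so $\|Q\mathbf 1_S\|_{\rm HS}^2\le Ck/\eta^2$. The transformed noise therefore has mean energy at most $Ck\gamma^{-\delta}$.

Let $B_x^+$ be the part of $B_x$ with spectrum in $\mathcal B$. The functions $e^{-i\zeta\cdot x}$ are orthogonal on each lattice cell. So the cell average of $\|Q\mathbf g_x-B_x^+\|^2$ is at most $(4\pi^2)^{-1}\int_{\mathcal B}\mathcal E$.

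Discarding sensors outside $D$ costs little:
$$\int_D\|\mathbf 1_{\Lambda\setminus S}\mathbf g_x\|^2dx=o(k).\tag{11}$$
Indeed, there are $O(\varepsilon k)$ cells, each of diameter $o(L)$ and each contributing $O(1/\varepsilon)$. A fraction $O(\delta_1)$ lies within $\delta_1L$ of the boundary. By Lemma 2(b), every other cell contributes $o(1/\varepsilon)$. Now let $\delta_1\to0$.

Applying $Q$ to (10) gives $QY=B^+\theta+Q\mathcal W\theta+\mathcal R'\theta+\text{noise}$, where $\mathcal R'$ is known from the sites and winds. Set
$$Z=2\operatorname{Re}(QY-\mathcal R'\,\mathbb E[\theta\mid X]).$$
This has the form (4), with $W$ the space of real parts of the range of $Q\mathcal W$. Independence of the rates gives
$$\frac{\mathbb E\|e\|^2}k\le C\int_{\mathcal B}\mathcal E(\xi)\,d\xi+C\gamma^{-\delta}+o(1),$$
with $C$ independent of $J$. The quantity $\mathcal E\le1$ decreases with $J$. By Fatou's lemma and dominated convergence, it suffices to prove
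$$\lim_{\gamma\to\infty}\lim_{J\to\infty}\limsup_{\varepsilon\to0}\mathcal E(\xi)=0\quad\text{for almost every }\xi\in\mathcal B.\tag{12}$$

### C.3 A Limiting Interpolation Problem

Fix $\xi$ with polar coordinates $(r_0,\psi_0)$, where $\psi_0$ is interior to $\Theta$. Give each alias $\zeta$ in the cone the coordinates $\tau=(\psi-\psi_0)/\varepsilon$ and $r=|\zeta|$. The aliases lie on the lines $\zeta_2=\xi_2+2\pi j/d>0$, with spacing $2\pi\nu\varepsilon d$ in $\zeta_1$.

Every sequence $\varepsilon\to0$ has a subsequence along which they converge locally, on each line, to the nodes
$$\Big(\tau_j+\frac{2\pi l}{\omega_j},\,r_j\Big)_{l\in\mathbb Z},\qquad r_j=r_0+j\Delta>0,\quad \Delta=\frac{2\pi}{d\cos\psi_0},\quad\omega_j=\frac{r_j\Delta}{2\pi\nu}.$$
Here $\tau_0=0$. Our bounds will be uniform in the other offsets $\tau_j$.

Take $F(t,v)=\sum_PF_P(t)P(v)$ with $F_P\in C_c^\infty(1,J)$, and put
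$$f(\tau,r)=\iint F(t,v)v^{-1/2}e^{it\tau-tr/v}dt\,d\mu,\qquad y_{m,P}=\sqrt{\frac{\varepsilon tr_0}{4\pi\nu}}F_P(t)e^{-im\psi_0}.$$
Poisson summation gives
$$(y^TM_\xi)(\zeta)=\sqrt{r_0/r}\sum_{l\in\mathbb Z}f(\tau+2\pi l/\varepsilon,r).$$
Two integrations by parts give $|f|\le C_F(1+|\tau|)^{-2}e^{-r/2}$. Throughout the cone, $|\tau|<\pi/\varepsilon$. On line $j$, consecutive values of $\tau$ differ by at least $c/\omega_j$, and $r\ge cr_j$. Dominated convergence therefore bounds the upper limit of $\mathcal E(\xi)$ along the subsequence by
$$\sum_{j,l}\Big|\sqrt{\frac{r_0}{r_j}}\,f\Big(\tau_j+\frac{2\pi l}{\omega_j},r_j\Big)-\mathbf 1_{j=l=0}\Big|^2+\frac{\eta^2r_0}{4\pi\nu}\iint t|F|^2dt\,d\mu.\tag{13}$$
When $J\to\infty$, any fixed smooth $F$ with compact support in $t>1$ is allowed. To see this, approximate $F$ and $\partial_t^2F$ in $L^2$ by their polynomial projections in $v$, and use the same decay bound.

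Fix $\chi_0\in C_c^\infty(1,2)$ with integral one, and define
$$\chi(w)=\int\chi_0(t)e^{itw}dt,\qquad\chi_1(w)=\chi(w)\,\frac{e^{i\omega_0w}-1}{i\omega_0w}.$$

### C.4 Constant Speed

Write $w=\tau+ir$ and $w_j=\tau_j+ir_j$. Take
$$f(w)=\chi_1(w-w_0)\prod_{j\le1,\ j\ne0}\frac{e^{i\omega_j(w-w_j)}-1}{e^{i\omega_j(w_0-w_j)}-1}.$$
The number of factors is independent of $\gamma$. The corresponding $F$ is smooth and supported in $(1,2+\sum_{j\le1}\omega_j)$. We have $f(w_0)=1$, and $f$ vanishes at every other node with $j\le1$.

As $\gamma\to\infty$, every $\omega_j$ tends to infinity. The denominators with $j<0$ then have modulus at least $1/2$. The one with $j=1$ has modulus at least $e^{\omega_1\Delta}/2$. On the lines $j\ge2$, it follows that
$$|f|\le C(1+|\tau|)^{-2}e^{-r}e^{-\omega_1\Delta}.$$
So the first term of (13) is at most $C\nu^{-1}e^{-2\omega_1\Delta}$, which tends to zero.

On the real axis, $|f|\le C(1+|\tau|)^{-2}\exp(\sum_{j\le1}\omega_jr_j)$, and
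$$\sum_{j\le1}\omega_jr_j=\frac{\Delta}{2\pi\nu}\sum_{j\le1}r_j^2\le\frac{(\Omega+2\Delta)^3}{6\pi\nu}.$$
By Plancherel's theorem and $\nu=\kappa/\log\gamma$, the second term of (13) is at most
$$C\nu^{-2}\gamma^{-1+\delta+(\Omega+2\Delta)^3/(3\pi\kappa)}.$$
We have $\Omega^3<3\pi\kappa$ and $\Delta\le2\pi/(d\cos(\alpha/2))$. So the exponent is negative for all $\xi\in\mathcal B$ once $d$ is large and $\delta$ is small. This proves (12).

### C.5 Variable Speed

Now $d=\log\gamma/\sqrt\kappa$, $\Delta\asymp1/d$ and $\omega_j\le Cr_jd$. Take $\delta=1/2$, $t_*=C_2d$, and $f(\tau,r)=f_1(\tau)f_2(r)$, where
$$f_1=e^{3it_*\tau}\chi_1(\tau),\qquad f_2=e^{-2t_*(r-r_0)}\chi\big(i(r-r_0)\big)\prod_{j\ne0,\ r_j\le r_0+1}\frac{e^{-r}-e^{-r_j}}{e^{-r_0}-e^{-r_j}}.$$
The product has $O(d)$ factors. Its $j$th denominator has modulus at least $c|j|/d$. Since $N!(c/d)^N\ge e^{-d/c}$, it is a polynomial in $e^{-r}$ whose coefficients have absolute sum at most $e^{Cd}$. Here $C$ depends only on $\Omega$ and $\alpha$.

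For large $C_2$, we can write
$$f_1=\int F_1(t)e^{it\tau}dt,\qquad f_2=\int F_2(\lambda)e^{-\lambda r}d\lambda,$$
with smooth $F_1$ and $F_2$ supported in $(3t_*,4t_*)$ and $(2t_*,3t_*)$, respectively. On these supports $v=t/\lambda$ lies in $(1,2)$. Hence $f$ corresponds to $F(t,v)=tv^{-3/2}F_1(t)F_2(t/v)$, which does not depend on the offsets.

The function $f$ equals one at the target and vanishes at every other node with $r_j\le r_0+1$. On higher lines,
$$|f|\le(1+|\tau|)^{-2}e^{Cd-2t_*(r-r_0)}.$$
So the first term of (13) tends to zero when $C_2$ is large. The second is at most $\eta^2e^{C_3d}=\gamma^{-1/2+C_3/\sqrt\kappa}$, with $C_3$ depending only on $\Omega$ and $\alpha$. This proves (12) for $\kappa>4C_3^2$. ∎

## D Appendix IV: Recovering the Leaks

### D.1 Bandlimited Images of Poisson Points

Let $\mathcal H$ be the space of real $L^2$ functions with spectrum in $\mathcal B\cup-\mathcal B$. For $f\in\mathcal H$ we have $\langle f,B_x\rangle=f(x)$. Sobolev embedding on unit grid squares shows that the suprema of $|f|^2$ over these squares sum to at most $C\|f\|^2$. By duality,
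$$\|By\|^2\le C\sum_xn_xy_x^2,\tag{14}$$
where $n_x$ counts the sites in the square containing $x$. In particular, $\operatorname{tr}(B^*B)^2\le C\sum n_x^2\le Ck$ with probability tending to one.

Write $B_V$ for the restriction of $B$ to $V\subset X$. Call $x$ *$\eta$-free from $V$* if $B_x$ is at distance at least $\eta$ from the range of $B_{V\setminus\{x\}}$.

**Lemma 4.** Let $V$ be an independent thinning of $X$ with intensity $\lambda<\|B_0\|^2$. For every $\delta>0$ there is $\eta>0$, independent of $k$, such that with probability at least $1-\delta$:

- all but $\delta k$ sites of $X$ are $\eta$-free from $V$;
- $B_V$ has at most $\delta k$ singular values below $\eta$.

*Proof.* Extend $V$ to a Poisson process $\Xi$ on the plane. Let $\Xi_N$ consist of its points with at most $N$ neighbors within distance two. By (14), $B_{\Xi_N}$ is bounded. Let $\mathcal U$ be the partial isometry in its polar decomposition. This construction commutes with translations, and $\mathcal U\mathcal U^*$ projects onto the closed range. Stationarity gives
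$$\mathbb E\|\mathcal U^*B_0\|^2=\mathbb E\sum_{y\in\Xi_N}\int_{[0,1]^2}|\mathcal U\mathbf e_y|^2=\mathbb E\sum_{y\in\Xi_N\cap[0,1]^2}\|\mathcal U\mathbf e_y\|^2\le\lambda .$$
Let $N\to\infty$. Since $\lambda<\|B_0\|^2$, the closed span of $\{B_y:y\in\Xi\}$ is a proper subspace of $\mathcal H$ with positive probability. By ergodicity, this holds almost surely.

Thus some nonzero $f\in\mathcal H$ vanishes on $\Xi$. It is real analytic, so it is nonzero almost everywhere. Hence $B_x$ lies outside the closed span for almost every $x$. By Fubini and stationarity, the distance $d_0$ from $B_0$ to that span is almost surely positive.

By Mecke's formula, the expected number of sites that are not $\eta$-free is at most $(k/p)\,\mathbb P(d_0<\eta)$. Markov's inequality gives the first assertion.

For the second, the inverse Gram matrix of the $\eta$-free points of $V$ has diagonal entries at most $\eta^{-2}$. That Gram matrix therefore has at most $\delta|V|$ eigenvalues below $\delta\eta^2$. Apply interlacing and Markov's inequality for $|V|$, and decrease $\delta$ and $\eta$. ∎

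### D.2 Proof of Proposition 4

It suffices to obtain IMSE $o(k)$ along every sequence with $k\to\infty$, $\dim W=o(k)$ and $\mathbb E\|e\|^2=o(k)$. In this subsection, $o(\cdot)$ refers to that sequence. With probability tending to one,
$$|X|\le2k/p,\quad |U|=(1+o(1))k,\quad \operatorname{tr}(B^*B)^2\le Ck,\quad\|\theta\|^2\le Ck,\quad\|e\|\le\delta_k\sqrt k,$$
for some $\delta_k\to0$.

**Step 1: the leak set.** Fix $\delta$, and take $\eta$ from Lemma 4 applied to $U$. Let $\mathcal V$ be the family of sets $V\subset X$ with $|V|\le(1+\delta)k$ from which all but $\delta k$ sites are $\eta$-free. Then $U\in\mathcal V$ with probability at least $1-\delta-o(1)$.

Choose $\hat U\in\mathcal V$ to minimize the distance from $Z$ to $W+\operatorname{range}B_V$, and take $\hat U=\emptyset$ if $\mathcal V$ is empty. If $U\in\mathcal V$, then
$$\operatorname{dist}(B\theta,\,W+\operatorname{range}B_{\hat U})\le2\|e\|.\tag{15}$$

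Condition on $X$ and $U$, and fix $V\in\mathcal V$ with $|U\setminus V|\ge2\delta k$. Project $B_U$ onto the orthogonal complement of the range of $B_V$. The resulting singular values $s_j$ number at most $2k$ and satisfy
$$\sum s_j^2\ge\delta\eta^2k,\qquad\sum s_j^4\le Ck.$$
By Cauchy–Schwarz, at least $2ck$ of them exceed $c$, for some $c=c(\delta,\eta)>0$. After $W$ is projected out as well, at least $ck$ remain.

The density of $\theta_U$ is at most $C^k$. A volume bound shows that the event
$$\|\theta\|^2\le Ck,\qquad\operatorname{dist}(B\theta,\,W+\operatorname{range}B_V)\le2\delta_k\sqrt k$$
has probability at most $C^k(\delta_k/c)^{ck}$. The union over at most $2^{2k/p}$ sets $V$ has probability $o(1)$.

By (15), $|\hat U\triangle U|\le6\delta k$ with probability at least $1-\delta-o(1)$. Letting $\delta\to0$ slowly, we obtain $|\hat U\triangle U|\le\delta_k'k$ with probability tending to one, where $\delta_k'\to0$.

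**Step 2: the rates.** Fix a new $\delta$ and its $\eta$ from Lemma 4. Let $P$ project onto $W^\perp$. With probability at least $1-\delta-o(1)$, interlacing shows that $PB_V$ has at most $2\delta k$ singular values below $\eta$, for every $V$ with $|V\triangle U|\le\delta_k'k$. Let $P_V$ project onto the corresponding right singular vectors in $\mathbb R^V\subset\mathbb R^X$.

Let $\bar\theta$ be the mean leak rate and $\zeta=\theta-\bar\theta\mathbf 1_U$. Given $X$ and $U$, the coordinates of $\zeta$ are independent, centered and sub-Gaussian. There are $e^{o(k)}$ such sets $V$. The unit sphere in the range of each $P_V$ has a $1/2$-net of size at most $5^{2\delta k}$. A union bound gives $\max_V\|P_V\zeta\|^2\le C\delta k$, outside an event of probability $o(1)$.

Let $(PB_{\hat U})^\dagger$ invert only the singular values that are at least $\eta$. Define
$$\hat\theta=\bar\theta\mathbf 1_{\hat U}+(PB_{\hat U})^\dagger P(Z-\bar\theta B\mathbf 1_{\hat U}).$$
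Write $\theta=\bar\theta\mathbf 1_{\hat U}+\zeta\mathbf 1_{\hat U}+y$. Then $y$ is supported on $U\triangle\hat U$, with $|y_x|\le\theta_x+\bar\theta$, and
$$\|\hat\theta-\theta\|\le\|P_{\hat U}\zeta\|+\|y\|+\eta^{-1}(\|By\|+\|e\|).$$
We have $\mathbb E\sum n_x^2(\theta_x+\bar\theta)^4\le Ck$. So (14) and Cauchy–Schwarz give $\|y\|^2+\|By\|^2=o(k)$ in probability.

Thus $\|\hat\theta-\theta\|^2\le C\delta k$ with probability at least $1-\delta-o(1)$. Project $\hat\theta$ onto a ball of radius $C\sqrt k$ that contains $\theta$ with probability tending to one. Since $\mathbb E\|\theta\|^4\le Ck^2$, the IMSE is at most $(C\sqrt\delta+o(1))k$. Finally, $\delta$ is arbitrary. ∎

### D.3 Proofs of the Theorems

**Theorem 1.** Suppose $\kappa<\kappa_\alpha$. Since $|U|/k\to1$ in probability, Proposition 1 verifies the hypothesis of Lemma 3 with $V=U$ and $\delta=\frac12(1-(\kappa/\kappa_\alpha)^{2/3})$. This proves (a).

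If $\kappa>\kappa_\alpha$, choose $\Omega$ with $\Omega^3<3\pi\kappa$ and $\alpha\Omega^2>4\pi^2$. Propositions 3 and 4 give (b). ∎

**Theorem 2.** By convexity and $\mathbb E\mathcal I\preceq C\gamma A_X^*A_X$,
$$\Psi_A\ge\sigma_{\rm pr}^2\,\frac{|X|-\mathcal N(A_X,\eta_0\gamma^{-1/2})}{1+C\eta_0^2}.$$
Proposition 1, followed by $\eta_0\to0$, gives the lower bound.

For the upper bound, apply Proposition 3 to the centered Gaussian prior. Let $P$ project onto $W^\perp$, and take $\lambda<\min(1/p,\|B_0\|^2)$. By Lemma 4, with probability at least $1-\delta-o(1)$, the operator $PB$ has at least $(\lambda-2\delta)k-\dim W$ singular values that are at least $\eta$.

Estimate the corresponding coordinates of $\theta$ by inversion from $PZ$, and the others by zero. The upper iterated limit of the risk divided by $\sigma_{\rm pr}^2k$ is at most $1/p-\lambda+C\delta$. Let $\delta\to0$, let $\lambda$ increase to its bound, and let $\Omega^3\uparrow3\pi\kappa$. ∎

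**Theorem 3.** For large $\gamma_0$, the event $3k/4\le|U|\le2k$ has probability at least $1/2$. On it, Proposition 2 and Lemma 3 with $\delta=1/4$ give (a). For (b), fix $\Omega$ with $\alpha\Omega^2>4\pi^2$ and apply Propositions 3 and 4. ∎

**Corollary 1.** For necessity, let $V$ be the set of leaks in $D_j$ at distance at least $\delta L$ from its boundary. In (2), substitute the tangent of the angle between the wind and $y$. For $|y|\ge1$, this gives
$$\int a_{(\vartheta,1)}(y)^2d\vartheta\le C\varepsilon^{-3/2}|y|^{-5/2}.$$
The part of $A_V$ belonging to sensors outside $D_j$ therefore has squared Hilbert–Schmidt norm at most $C_\delta k(\varepsilon L)^{-1/2}=o(k)$. Proposition 1 applied in $D_j$ bounds the number of resolved directions, in the iterated limit, by $(\kappa^{(j)}/\kappa_\alpha)^{2/3}|D_j|$. Meanwhile $|V|=(\lambda_j-O(\delta))|D_j|$ with probability tending to one. For small $\delta$, Lemma 3 applies.

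For sufficiency, use a separate fence design in each zone. In Appendix III, the bounds on $\mathcal W$ and $\mathcal R$ hold for sites anywhere in the plane. Sites outside $D_j$ add the columns $\mathbf 1_S\mathbf g_x$. Their expected total squared norm is $o(k)$, by Lemma 2(b) and the boundary count used for (11). Thus Proposition 3 holds in each zone.

The proof of Proposition 4 applies with leak intensity $\lambda_j$ whenever $\alpha\Omega^2/(4\pi^2)>\lambda_j$. Such an $\Omega$ with $\Omega^3<3\pi\kappa^{(j)}$ exists exactly when $\kappa^{(j)}>\kappa_\alpha\lambda_j^{3/2}$. ∎
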